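# What Minimum-Norm Random Feature Collocation Converges To

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed random feature solvers select the network with the smallest output weights among those satisfying a PDE at collocation points. With Gaussian features, no nonzero solution of a homogeneous constant-coefficient equation lies in the associated kernel space, so the usual theory does not say what is selected. We find the limit as the interior points become dense, with boundary data fixed and width growing polynomially. For transport, Helmholtz and related equations, it is an interpolant with an explicit kernel supported on the characteristic set. Product and uniform networks can have different limits although they approximate the same kernel. For advection–diffusion and Laplace equations, the method degenerates to polynomial interpolation, whatever the feature scales. We also find the limit of the penalized problem.

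## 1 Introduction

Random feature networks fix their hidden weights at random and train only the output layer [17]. Chen, Liao and Zhong [5] use them to solve PDEs by minimizing the norm of the output weights subject to collocation constraints. They introduce a *product network*, which samples spatial and temporal frequencies separately and uses all pairs. A *uniform network* samples whole frequency vectors independently. They stress the choice of a scale for each variable, and leave the effect of the minimum-norm principle for future study.

Three of their benchmarks have the form $Pu=0$ with constant coefficients. Let $p$ be the symbol of $P$, and let $\rho$ be the Gaussian feature distribution. A function $u=\int\alpha(\omega)e^{\mathrm i\omega\cdot x}d\rho$ in the reproducing kernel Hilbert space (RKHS) is analytic. If $Pu=0$ on an open set, then $p\alpha=0$ almost everywhere, so $u=0$. The continuum minimum-norm problem with nonzero data is therefore infeasible.

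We ask: **what do the discrete minimizers converge to, and does the limit remember the feature scales or the product structure?** Our contributions, for $M$ interior points in dimension $d$, are the following.

- **(I)** Collocation in a bounded domain imposes the equation on a region of radius comparable to $M^{1/d}/\sqrt{\log M}$, with a sharp edge. In two variables, it is an ellipse for the uniform network and a diamond for the product network (Corollary 3.6).
- **(II)** For wave-type equations, the minimizers converge to an explicit kernel interpolant (Theorem 3.7). The uniform network has the same limit as Gaussian kernel collocation. The product network in general does not, however large the power of $M$ in its width.
- **(III)** For advection–diffusion and homogeneous elliptic equations with unisolvent data, the limit is a polynomial independent of the feature scales (Theorem 3.8).
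- **(IV)** With fixed penalties in place of constraints, both networks converge to the limits of kernel collocation (Theorem 3.9).

Section 2 sets up the problem, Section 3 proves the results, and Section 4 evaluates the limits for the operators considered in [5]. Section 5 concludes.

### 1.1 Related Work

Minimum-norm collocation is developed for kernels in [7] and for random features in [13]. The error analyses in [3, 13] assume that the solution lies in the RKHS. More recent work bounds approximation and collocation errors of random feature methods [6, 15]. Our question concerns which solution is selected, and we know of no earlier identification of this limit, even for kernels.

The closest work is that of Härkönen, Lange-Hegermann and Raiță [9]. They design kernels that solve a PDE exactly by choosing a measure on its characteristic variety. Here such a measure emerges from collocation. For the heat equation, the limit is not given by their kernel.

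Polynomial limits of kernel interpolants are classical when the length scale tends to infinity [8, 18]. In Theorem 3.8 the length scales are fixed, and the equation causes the degeneration. Links between Gaussian and polynomial interpolation appear in [16], and very small Gaussian posterior variances in [12]. Extrapolation to growing regions is studied in [2]. Our diamond reflects the anisotropy of total-degree approximation on a cube described by Trefethen [19].

### 1.2 Notation

Let $\Pi_m$ denote the polynomials of total degree at most $m$, and put $e_y(\omega)=e^{\mathrm iy\cdot\omega}$. We write $\hat\phi=\int\phi(y)e_y\,dy$, with inverse transform $G\mapsto\check G$. The norms of $L^2(\mu)$ and $L^2(\mathbb R^d)$ are $\|\cdot\|_\mu$ and $\|\cdot\|_2$. The supremum norm on a set $Q$ is $\|\cdot\|_Q$.

Throughout, $0<\epsilon<1/10$. Constants $C,c>0$ may depend on fixed data, including $\epsilon$, but not on $M$. "With high probability" (w.h.p.) means with probability tending to one. The notation $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$. Classical facts (A1)–(A6) are stated in the appendix.

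## 2 Background

### 2.1 Uniform and Product Random Features

Let $d\ge2$, counting time as a coordinate. Let $\rho$ denote both the law $\mathcal N(0,\sigma^2)$ and its density, where $\sigma$ is a positive diagonal matrix.

Split the coordinates into $r$ blocks $\omega^{(i)}$ of dimensions $d_i$. In block $i$, draw $N_i$ frequencies from the marginal of $\rho$, all independently. Let $\Lambda$ be the Cartesian product of these samples, $N=\prod N_i$, and $\mu$ the uniform probability measure on $\Lambda$. A network is
$$u(x)=\sum_{\omega\in\Lambda}\mathbf c_\omega e^{\mathrm i\omega\cdot x}=\int\alpha\,e_x\,d\mu,\qquad \|u\|^2:=\|\alpha\|_\mu^2=N|\mathbf c|^2 .$$
The uniform network has $r=1$, and the product network of [5] has $r=2$. Taking $\mu=\rho$ gives the *kernel method*. For networks we assume
$$N_i=M^{\theta_i+o(1)},\qquad \theta_i>d_i/d,\qquad a_i:=\sqrt{\theta_i-d_i/d}.$$
By the law of large numbers in each block, the moments of $\mu$ converge in probability to those of $\rho$.

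Put $n=\lceil(d!M)^{1/d}\rceil$, so that $M<\dim\Pi_n\sim M$. Define a radius $R$, a norm $[\cdot]$ and an exponent $\kappa$ as follows.

| | $R$ | $[y]$ | $\kappa$ |
|---|---|---|---|
| Network | $n/\sqrt{2\log M}$ | $\sum_i a_i\lvert(\sigma y)^{(i)}\rvert$ | $1$ |
| Kernel method | $\sqrt n$ | $\lvert\sigma y\rvert$ | $1/2$ |

Let $\Sigma=\{[y]<1\}$, and let $[\cdot]_*$ be the dual norm.

### 2.2 Minimum-Norm Collocation

Let $P\ne0$ have constant coefficients, with $Pe^{\mathrm i\omega\cdot x}=p(\omega)e^{\mathrm i\omega\cdot x}$. The points $x_1,\dots,x_M$ are drawn independently from a fixed bounded density supported in a cube $Q_0$.

A *functional* $\ell$ is a finite linear combination of point values of derivatives, including order zero. Its symbol is $g_\ell(\omega)=\ell(e^{\mathrm i\omega\cdot x})$. Initial and boundary conditions are given by fixed functionals $\ell_1,\dots,\ell_{M_b}$ and a fixed vector $\mathbf b$. The constrained and penalized problems of [5] are
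$$\min\|u\|^2\quad\text{subject to}\quad Pu(x_j)=0\ (j\le M),\quad \ell_j(u)=b_j\ (j\le M_b),\tag{2.1}$$
$$\min\ |\mathbf c|^2+\lambda_1\sum_{j\le M}|Pu(x_j)|^2+\lambda_2\sum_{j\le M_b}|\ell_j(u)-b_j|^2 .\tag{2.2}$$

Let $\mathcal E=\operatorname{span}\{e_{x_j}\}$, and define the seminorms
$$\delta(g)=\operatorname{dist}_{L^2(\mu)}(g,p\mathcal E),\qquad \Delta_m(g)=\operatorname{dist}_{L^2(\mu)}(g,p\Pi_m).$$
The interior constraints say that $\bar\alpha\perp p\mathcal E$. Thus $\delta(g_\ell)$ is the norm of $\ell$ on the subspace they define.

Polarizing $\delta(g_\ell)^2$ gives a Hermitian form $\langle\ell,\ell'\rangle_M$. If $\mathbf K=(\langle\ell_i,\ell_j\rangle_M)$ is invertible, then (2.1) is feasible and its solution $u_M$ satisfies
$$\ell(u_M)=\sum_j\langle\ell,\ell_j\rangle_M(\mathbf K^{-1}\mathbf b)_j,\qquad\|u_M\|^2=\mathbf b^*\mathbf K^{-1}\mathbf b.\tag{2.3}$$
We write $u_M\to u$ if $\ell(u_M)\to\ell(u)$ in probability for every functional $\ell$.

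## 3 Main Results

We compare $\delta$ first with $\Delta_m$ and then with a deterministic problem on $R\Sigma$. These comparisons are invariant under rescaling the coordinates, so we take $\sigma=I$ in Sections 3.1–3.3.

### 3.1 Interpolation at Random Points

A *Lagrange polynomial* of a finite set equals one at one of its points and zero at the others.

**Lemma 3.1.** *Draw at most $n^C$ independent points from a fixed bounded density on $\mathbb R^q$. Let $Q$ be a cube of side $O(\log n)$. W.h.p., every set $X\subset Q$ of $b$ sample points has Lagrange polynomials of degree at most $Cb^{1/q}\log n$ and norm at most $\exp(Cb^{1/q}\log^4n)$ on $Q$.*

*Proof.* Fix $b\ge2$ indices and label them by distinct binary strings of length $l=\lceil\log_2b\rceil$. For each position and bit value, choose a real $f\in\Pi_m$ with $\|f\|_Q=1$ that vanishes at the points carrying that bit. Here $m=\lceil(q!b)^{1/q}\rceil$, and the choice depends only on those points.

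Put $\tau=e^{-\log^3n}$. Say that $f$ *spoils* a point carrying the opposite bit if that point lies in $Q$ and $|f|\le\tau^m$ there. By (A1) and independence, $f$ spoils at least $b/(4l)$ points with probability at most
$$2^b(C|Q|\tau)^{b/(4l)}\le e^{-cb\log^2n}.$$
There are at most $n^{Cb}$ index sets, each with $2l$ polynomials. Summing over $b$ shows that w.h.p. fewer than half the points of every set are spoiled.

For an unspoiled point, multiply the $l$ polynomials belonging to its opposite bits and normalize. This gives a Lagrange polynomial of degree at most $lm$ and norm at most $\tau^{-lm}$.

The spoiled subset has its own Lagrange polynomials by induction. Correct their values at the unspoiled points by subtracting multiples of the polynomials just constructed. This does not raise the maximal degree, and multiplies the norm bound by at most $1+b\tau^{-lm}$. Since $b$ at least halves at each step, the bounds follow. ∎

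**Lemma 3.2.** *W.h.p.:*

*(a) every $f\in\Pi_{(1-\epsilon)n}$ satisfies $\|f\|_{Q_0}\le C^n\max_j|f(x_j)|$;*

*(b) the points $x_j$ have Lagrange polynomials in $\Pi_n$ of norm at most $n^{o(n)}$ on $Q_0$.*

*Proof.* (a) We use a sample compression argument in the manner of [14]. It suffices to treat real polynomials. Let $m=\dim\Pi_{(1-\epsilon)n}\le(1-\epsilon/2)M$. Almost surely any $m$ of the points are unisolvent.

The maximum of $\|f\|_{Q_0}$ on the polytope $\{\max_j|f(x_j)|\le1\}$ is attained at a vertex. Each vertex interpolates signs at $m$ points, so there are at most $3^M$ candidates. A candidate is independent of the remaining points. By (A1), the probability that it has norm above $\tau^{-n}$ and lies in the polytope is at most $(C\tau)^{\epsilon M/2}$. Take $\tau$ to be a small constant.

(b) For each $j$, choose a real $f_j\in\Pi_n$ of norm one that vanishes at the other points and depends only on them. Put $\tau=(\log n)^{-6d}$. By (A1) and Markov's inequality, w.h.p. at most $M(\log n)^{-5d}$ indices have $|f_j(x_j)|\le\tau^n$.

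The other indices have Lagrange polynomials of norm at most $\tau^{-n}=n^{o(n)}$. By Lemma 3.1, the exceptional set has its own Lagrange polynomials of degree $o(n)$ and norm $e^{o(n)}$. Correct their values as in that lemma. ∎

### 3.2 Reduction to Polynomials

The product structure enters through the next lemma.

**Lemma 3.3.** *Fix $A$. W.h.p.:*

*(a) for all $f\in\Pi_{(1+\epsilon)n}$ and $\omega,\eta\in\mathbb R^d$ with $|\omega|\le An^{1-\kappa}$,*
$$|f(\omega+\mathrm i\eta)|\le n^C\exp\big(|\omega|^2/4+(1+3\epsilon)R[\eta]_*\big)\|pf\|_\mu;$$

*(b) for all $[y]\le(1-4\epsilon)R$ there is $F_y\in\Pi_{(1-\epsilon)n}$ with*
$$\big\|(1+|\omega|)^{\log^3n}(e_y-F_y)\big\|_\mu\le e^{-cn}.$$

*Proof.* By the division inequality (A4) with radius $1/n$, it suffices in (a) to bound $F=pf$ in place of $f$. Put $m=\lfloor(1+\epsilon)n\rfloor+\deg p$.

*Kernel method.* Expand $F$ in Hermite polynomials. Cauchy–Schwarz and (A3) give, for $0<s<1$,
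$$|F(\omega+\mathrm i\eta)|^2\le s^{-m}(1-s^2)^{-d/2}\exp\Big(\frac{|\omega|^2}2+\frac{s|\eta|^2}{1-s}\Big)\|F\|_\rho^2 .$$
Taking $1/s=1+\max(|\eta|/\sqrt m,1/m)$ bounds $|F|$ by $Cm^{d/4}e^{|\omega|^2/4+\sqrt m|\eta|}\|F\|_\rho$. This proves (a).

The Hermite component of $e_y$ of degree $j$ has squared norm $e^{-|y|^2}|y|^{2j}/j!$. This is at most $e^{-cj}$ for $j>(1-\epsilon)n$. By (A3), the weight in (b) increases its norm by at most $j^{C\log^3n}$. Truncating the expansion proves (b).

*Location of the network frequencies.* Put $\Omega_i=a_i\sqrt{2\log M}$. The product of the balls of radii $\Omega_i$ is $\Omega=\{[\omega]_*\le\sqrt{2\log M}\}$.

In block $i$, the intensity of samples at radius $s\Omega_i$ and the expected number beyond that radius both equal $n^{d_i}M^{(1-s^2)a_i^2+o(1)}$. Apply Markov's and Chernoff's inequalities in each block. For some $\gamma>0$, w.h.p.:

- **(C1)** All frequencies have length at most $\log n$. The set $O_i$ of samples in block $i$ longer than $(1+\epsilon/2)\Omega_i$ has at most $n^{d_i-\gamma}$ elements.
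- **(C2)** Uniformly over the cubes $I\subset(1-\epsilon/4)\Omega$ of a grid of side $n^{-1-\gamma}$, we have $\mu(I)=(1+o(1))\rho(I)$.

*Networks, part (a).* Let $B$ be the unit ball about $\omega_0\in(1-\epsilon/2)\Omega$. Put $H=(1-|\omega-\omega_0|^2)^mF$, and let $\omega_1$ maximize $|H|$ on $B$. Comparison with the ball of half the radius, using (A2), gives
$$|H(\omega_1)|\ge(3/16)^m\|F\|_B .$$
Thus $1-|\omega_1-\omega_0|^2\ge3/16$, unless $F=0$. By (A2), $|\nabla H|\le Cn|H(\omega_1)|$ near $\omega_1$. By (C2), a point of $\Lambda$ lies within $Cn^{-1-\gamma}$ of $\omega_1$. Hence
$$|F(\omega_0)|\le|H(\omega_1)|\le2\max_\Lambda|F|\le2\sqrt N\|F\|_\mu .$$
For bounded $\omega$, the segment $\{\omega+s\eta:|s|[\eta]_*\le(1-\epsilon)\sqrt{2\log M}\}$ lies in $(1-\epsilon/2)\Omega$. Apply (A2) to this segment. Since $m/(1-\epsilon)\le(1+3\epsilon)n$ and $N\le n^C$, we obtain (a).

*Networks, part (b).* Let $O_i'\subset O_i$ consist of the samples longer than $(1+\epsilon)\Omega_i$. For $z\in O_i'$, Lemma 3.1 gives a Lagrange polynomial relative to $O_i$, of degree $o(n)$ and norm $e^{o(n)}$ on $[-\log n,\log n]^{d_i}$. Multiply it by $(\omega^{(i)}\cdot z/|z|^2)^{\lfloor\epsilon n/(2r)\rfloor}$ to obtain $q_{i,z}$.

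This polynomial equals one at $z$, vanishes on the rest of $O_i$, and is $O(e^{-cn})$ at the remaining samples. Therefore $q_{i,*}=1-\sum_{z\in O_i'}q_{i,z}$ vanishes on $O_i'$ and equals $1+O(e^{-cn})$ at all other samples.

Chebyshev truncation gives a univariate polynomial $E$ of degree at most $(1-2\epsilon)n$ with $|E(s)-e^{\mathrm is}|\le e^{-cn}$ for $|s|\le(1-3\epsilon)n$. Summing over $z_i\in O_i'\cup\{*\}$, set
$$F_y(\omega)=\sum_{z_1,\dots,z_r}\ \prod_iq_{i,z_i}(\omega^{(i)})\ \exp\Big(\mathrm i\sum_{z_i\ne*}y^{(i)}\!\cdot z_i\Big)E\Big(\sum_{z_i=*}y^{(i)}\!\cdot\omega^{(i)}\Big).$$
At a point of $\Lambda$, each term either vanishes or evaluates $E$ at a number of modulus at most $(1+\epsilon)\sqrt{2\log M}\,[y]\le(1-3\epsilon)n$. One term equals $e_y+O(e^{-cn})$. The others, at most $n^C$ in number, are $O(e^{-cn})$. The degree is at most $(1-\epsilon)n$, and the weight in (b) is $e^{o(n)}$ on $\Lambda$. ∎

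**Proposition 3.4.** *W.h.p., for every $g\in L^2(\mu)$,*
$$\Delta_{(1+\epsilon)n}(g)-e^{-n}\|g\|_\mu\le\delta(g)\le\Delta_{(1-\epsilon)n}(g)+e^{-n}\|g\|_\mu .$$

*Proof.* Lemma 3.3(a) and Cauchy's estimate at radius $n^{1-\kappa}$ give
$$|\partial^\beta f(0)|\le C^nn^{\kappa|\beta|}\|pf\|_\mu\qquad(f\in\Pi_{(1+\epsilon)n}).\tag{3.1}$$
Let $T_m$ denote Taylor truncation at the origin. For $x\in Q_0$ we have $|e_x-T_me_x|\le(C|\omega|)^{m+1}/(m+1)!$. By (C1), or by Gaussian moments when $\mu=\rho$,
$$\|p(e_x-T_me_x)\|_\mu\le n^{-\kappa m+o(n)}\qquad(n/2\le m\le3n/2).\tag{3.2}$$

Let $f\in\Pi_{(1-\epsilon)n}$ and $m=\lfloor(1-\epsilon/2)n\rfloor$. By (3.1), (A2), Lemma 3.2(a) and Hahn–Banach, there are $\xi_j$ with
$$f(-\mathrm i\partial)q(0)=\sum_j\xi_jq(x_j)\quad(q\in\Pi_m),\qquad\sum_j|\xi_j|\le C^nn^{\kappa(1-\epsilon)n}\|pf\|_\mu .\tag{3.3}$$
Taking $q=T_me_\omega$ gives $f=\sum\xi_jT_me_{x_j}$. By (3.2), $pf$ is within $n^{-cn}\|pf\|_\mu$ of $p\mathcal E$.

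Conversely, let $f=\sum\xi_je_{x_j}$ and $\tilde f=T_{\lfloor(1+\epsilon)n\rfloor}f$. The Lagrange polynomials $q_j$ of Lemma 3.2(b) give $\xi_j=q_j(-\mathrm i\partial)\tilde f(0)$. By (3.1) and (A2), $|\xi_j|\le n^{\kappa n+o(n)}\|p\tilde f\|_\mu$. Then (3.2) yields
$$\|p(f-\tilde f)\|_\mu\le n^{-cn}\|p\tilde f\|_\mu\le2n^{-cn}\|pf\|_\mu .$$
Apply these two approximations to the orthogonal projections of $g$. ∎

### 3.3 The Region Where the Equation Is Imposed

For a Schwartz function $G$, define the seminorm
$$D_R(G)=\inf\{\|G-p\hat\phi\|_2:\phi\in C_c^\infty(R\Sigma)\}.$$
Since $p\hat\phi$ is the transform of $P^{\mathsf T}\phi$, Plancherel's theorem gives
$$D_R(G)=(2\pi)^{d/2}\sup\Big\{\Big|\int\check Gw\Big|:\ \|w\|_2\le1,\ Pw=0\text{ in }R\Sigma\Big\}.\tag{3.4}$$

**Theorem 3.5 (Comparison).** *(a) Fix $A$, finitely many polynomials $q_j$, and $\chi\in C_c^\infty$ with $0\le\chi\le1$. W.h.p., for all $g=\sum\xi_jq_je_{y_j}$ with $|\xi_j|\le A$ and $|y_j|\le AR$,*
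$$\delta(g)\ge(1-\epsilon)D_{(1+5\epsilon)R}(\chi\sqrt\rho\,g)-O(n^{-\infty}).$$

*(b) For a fixed symbol $g$, w.h.p. $\delta(g)\le Y+O(n^{-\infty})$, where $Y\ge0$ and*
$$(\mathbb EY^2)^{1/2}\le D_{(1-4\epsilon)R}(\sqrt\rho\,g)+O(n^{-\infty}).$$

*Proof.* By Proposition 3.4, it suffices to prove (a) for $\Delta_{(1+\epsilon)n}$ and (b) for $\Delta_{(1-\epsilon/2)n}$.

(a) Let $pf$ be the projection of $g$ onto $p\Pi_{(1+\epsilon)n}$, so $\|pf\|_\mu\le C$. Put $\psi=\chi\sqrt\rho$ and write $\psi f=\hat\phi$. For $[y]\ge(1+4\epsilon)R$, choose $\eta$ with $[\eta]_*=1$ and $y\cdot\eta=-[y]$. Set
$$\Psi(s)=\int\psi(\omega)(fe_{-y})(\omega+\mathrm is\eta)\,d\omega,\qquad s\ge0 .$$
By holomorphy and integration by parts, derivatives in $s$ can be moved onto $\psi$. Lemma 3.3(a) then gives $|\Psi^{(k)}(s)|\le C_kn^Ce^{-cs|y|}$. Integrating $k$ times from infinity,
$$|\phi(y)|=(2\pi)^{-d}|\Psi(0)|\le C_kn^C|y|^{-k}.$$
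The same argument bounds the derivatives of $\phi$. Cutting $\phi$ off inside $(1+5\epsilon)R\Sigma$ shows that $H=\psi(g-pf)$ satisfies
$$\|H\|_2\ge D_{(1+5\epsilon)R}(\psi g)-O(n^{-\infty}).$$
This proves (a) when $\mu=\rho$.

For networks, sum over the grid cubes that meet the support of $\chi$. By (C2),
$$\|g-pf\|_\mu^2\ge(1-o(1))\sum_I|I|\min_I|H|^2 .$$
The bounds on $\phi$ and the $y_j$ give $|\check H(y)|\le C_kn^C|y|^{-k}$ for $|y|\ge Cn$. Hence $\|\partial^\beta H\|_2\le(Cn)^{|\beta|}\|H\|_2+O(n^{-\infty})$. Sobolev's inequality on each cube gives
$$\Big(\sum_I|I|\operatorname{osc}_I(H)^2\Big)^{1/2}\le C\!\!\sum_{1\le|\beta|\le d}\!\!n^{-(1+\gamma)|\beta|}\|\partial^\beta H\|_2\le Cn^{-\gamma}\|H\|_2+O(n^{-\infty}).$$
Therefore $\|g-pf\|_\mu\ge(1-o(1))\|H\|_2-O(n^{-\infty})$, as required.

(b) Choose a deterministic $\phi$ attaining $D_{(1-4\epsilon)R}(\sqrt\rho\,g)$ to within $e^{-n}$. By (A4), $\|\phi\|_{L^1}\le n^C$. Let $T$ be the Taylor polynomial of $\rho^{-1/2}$ of degree $2\lceil\log^2n\rceil$. Lemma 3.3(b) gives $\Delta_{(1-\epsilon/2)n}(pTe_y)\le Ce^{-cn}$ on the support of $\phi$. Integrating against $\phi$,
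$$\Delta_{(1-\epsilon/2)n}(g)\le Y+O(n^{-\infty}),\qquad Y:=\|g-pT\hat\phi\|_\mu .$$
Every frequency has law $\rho$. With $S=T\sqrt\rho\in[0,1]$, it follows that
$$(\mathbb EY^2)^{1/2}=\|S(\sqrt\rho\,g-p\hat\phi)+(1-S)\sqrt\rho\,g\|_2 .$$
For $|\omega|\le\log n$ we have $1-S\le e^{-c\log^2n}$. Together with the Gaussian tail, this shows that the second term has norm $O(n^{-\infty})$. ∎

Let $V(y)=\delta(pe_y)/\|p\|_\mu$. This is the factor by which the interior constraints reduce the largest residual $|Pu(y)|$ over $\|u\|\le1$.

**Corollary 3.6.** *W.h.p., $V(y)\le e^{-cn}$ for all $[y]\le(1-\epsilon)R$. For fixed $y$ with $[y]>1$, $V(Ry)\to1$ in probability.*

*Proof.* The first claim follows from Lemma 3.3(b) and Proposition 3.4. For the second, take $1+5\epsilon<[y]$. The inverse transform of $\chi\sqrt\rho\,pe_{Ry}$ is a fixed function translated by $Ry$, so its $L^2$ mass in $(1+5\epsilon)R\Sigma$ tends to zero. The lower bound in Theorem 3.5(a) thus tends to $(1-\epsilon)\|\chi p\|_\rho$. Let $\epsilon\to0$ and $\chi\uparrow1$. ∎

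### 3.4 Wave-Type Equations

Call $P$ *wave-type* if, up to a constant factor, $p$ is a product of real polynomials $p_j$ with the following properties:

- $\nabla p_j\neq0$ on $Z_j=\{\omega\in\mathbb R^d:p_j(\omega)=0\}$;
- $Z=\bigcup Z_j$ is nonempty, and distinct $Z_j$ meet in sets of zero surface measure.

Examples are the transport, Helmholtz, Schrödinger, Airy and Klein–Gordon operators, and the one-dimensional wave operator. We discard the constant factor and put $W=[\nabla p]/|\nabla p|$.

**Theorem 3.7 (Kernel limit).** *Let $P$ be wave-type, and let the symbols $g_{\ell_j}$ be linearly independent on $Z$. Then (2.1) is feasible w.h.p., and $u_M\to u_\infty$. The limit is the minimum-norm interpolant of the data in the RKHS with kernel*
$$K_P(x,x')=\int_Ze^{\mathrm i\omega\cdot(x-x')}\rho(\omega)W(\omega)\,dS(\omega).\tag{3.5}$$

*Proof.* We first show that, for every Schwartz function $G$,
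$$\lim_{R\to\infty}R\,D_R(G)^2=\pi\int_Z|G|^2W\,dS.\tag{3.6}$$
Let $Z^\circ$ be the set of points lying on exactly one $Z_j$.

*Lower bound.* For $a\in C_c(Z^\circ)$, use $w(y)=\mathbf 1_{R\Sigma}(y)\int_Za\,e_y\,dS$ in (3.4). Then $\int\check Gw\to\int_ZaG\,dS$. The line through the origin in direction $\nabla p$ meets $\Sigma$ in length $2/W$. Approximating $\mathbf 1_\Sigma$ by continuous functions in (A6) gives
$$R^{-1}\|w\|_2^2\to2(2\pi)^{d-1}\int_Z|a|^2W^{-1}dS .$$
Let $a$ approach $\bar GW$.

*Upper bound.* Suppose $B$ is Schwartz, $\Phi$ is real with all derivatives bounded, and $[\nabla\Phi]\le1-\epsilon$ on the support of $B$. Non-stationary phase shows that the inverse transform of $Be^{\mathrm iR\Phi}$ and its derivatives are $O((R+|y|)^{-\infty})$ for $[y]\ge(1-\epsilon/2)R$. Thus
$$D_R(pBe^{\mathrm iR\Phi})=O(R^{-\infty}),\tag{3.7}$$
uniformly over bounded families of such phases. With $\operatorname{sinc}s=(\sin s)/s$, we also have
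$$1-\operatorname{sinc}s=s\int_0^1(1-\tau)\sin(\tau s)\,d\tau,\qquad\int_{\mathbb R}\operatorname{sinc}^2=\pi.\tag{3.8}$$

We begin with a rough bound. Put $\Phi_j=c(1+|\omega|^2)^{-\deg p}p_j$, with $c$ so small that $\sum_j[\nabla\Phi_j]\le1/2$. By (3.7) and (3.8), $D_R$ is $O(R^{-\infty})$ at $G\prod_j(1-\operatorname{sinc}R\Phi_j)$. The coarea formula therefore gives
$$\limsup R\,D_R(G)^2\le C\sum_j\lim R\|G\operatorname{sinc}R\Phi_j\|_2^2=C\pi\sum_j\int_{Z_j}\frac{|G|^2}{|\nabla\Phi_j|}dS<\infty.\tag{3.9}$$

To justify this limit at infinity, note that (A5) gives $|p_j|+|\nabla p_j|\ge cA^{-C}$ on $|\omega|\le A$, for $A\ge1$. On each coordinate line, the integral of $|\partial_ip_j|$ over $\{|p_j|\le s\}$ is at most $2s\deg p$. Hence $\{|\omega|\le A,\ |\Phi_j|\le s\}$ has volume at most $CA^Cs$. It follows that $R\int_{|\omega|\le A}\operatorname{sinc}^2R\Phi_j\le CA^C$, and the decay of $G$ controls the tails uniformly.

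Now let $Z'\subset Z^\circ$ be compact. Choose a real $\zeta\in C_c^\infty$ such that $\Phi=\zeta p$ satisfies $\zeta>0$ and $1-2\epsilon<[\nabla\Phi]<1-\epsilon$ near $Z'$. Choose a smooth cutoff $0\le\chi\le1$ supported in that neighborhood and equal to one on $Z'$. By (3.7), (3.8) and the coarea formula,
$$\limsup R\,D_R(\chi G)^2\le\pi\int_Z\frac{|\chi G|^2}{|\nabla\Phi|}dS\le\frac\pi{1-2\epsilon}\int_Z|G|^2W\,dS .$$
The bound (3.9) for $(1-\chi)G$ tends to zero as $Z'$ exhausts $Z^\circ$. Since $D_R$ is a seminorm, (3.6) follows.

*Passage to the minimizer.* Fix a symbol $g$, and put $I=\pi\int_Z|g|^2\rho W\,dS$. For every $\tau>0$, Theorem 3.5 and (3.6) give
$$I-\tau\le R\,\delta(g)^2\le Y'\quad\text{w.h.p.},$$
where $Y'\ge0$ and $\mathbb EY'\le I+\tau$ for large $M$. Consequently $\limsup\mathbb P(Y'>I+s)\le2\tau/(s+\tau)$ for $s>0$. Since $\tau$ is arbitrary, $R\,\delta(g)^2\to I$ in probability. By polarization,
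$$R\langle\ell,\ell'\rangle_M\to\pi\int_Zg_\ell\,\overline{g_{\ell'}}\,\rho W\,dS.$$
The limit of $R\mathbf K$ is positive definite, so (2.3) completes the proof. ∎

### 3.5 Diffusive and Elliptic Equations

We consider two cases.

- **Elliptic:** $p$ is nonconstant, homogeneous and nonzero on $\mathbb R^d\setminus\{0\}$. Let $\mathcal S_k$ be the polynomial solutions of degree at most $k$, and put $L=R$.
- **Diffusive:** $P=\partial_t+c_0\cdot\nabla_x-\nu\Delta_x$ with $\nu>0$ and $c_0$ real. Let $\mathcal S_k$ be the polynomial solutions whose initial value has degree at most $k$, and put $L=\sqrt R$.

**Theorem 3.8 (Polynomial limit).** *Suppose the $\ell_j$ are linearly independent on $\mathcal S_k$. Then (2.1) is feasible w.h.p., and*
$$\ell(u_M)=O_{\mathbb P}(1/L)$$
*for every functional $\ell$ vanishing on $\mathcal S_k$. In particular, if $M_b=\dim\mathcal S_k$, then $u_M\to v$, where $v$ is the unique interpolant of the data in $\mathcal S_k$.*

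*Proof.* In the diffusive case, use the coordinates $(x-c_0t,t)$, so that $P$ is the heat operator. Count $t$ with degree two, and put $\Theta(x,t)=(Lx,L^2t)$ and $d'=d+1$. In the elliptic case, put $\Theta x=Lx$ and $d'=d$.

The sets $\Theta^{-1}(R\Sigma)$ contain a fixed ball. They lie in a fixed set $\mathcal U$, which is a slab $\{|t|\le C\}$ in the diffusive case and a ball in the elliptic case.

Let $G=\psi g_\ell$, where $\psi$ is Schwartz and $\psi(0)\neq0$. For polynomials $v$,
$$\int\check Gv=\ell(\mathcal Av),\qquad\mathcal Av(z)=\int\check\psi(y)v(z+y)\,dy.\tag{3.10}$$
On $\mathcal S_k$, the operator $\mathcal A$ is $\psi(0)$ times the identity plus derivatives of positive order. It therefore maps $\mathcal S_k$ bijectively onto itself.

*Upper bound.* Let $\ell$ vanish on $\mathcal S_k$, and let $w$ be admissible in (3.4). The function $L^{d'/2}w\circ\Theta$ has norm at most one and solves the equation in a fixed ball. Interior estimates bound each of its derivatives on a smaller ball. Since $P$ is homogeneous for our degree, its Taylor polynomial of degree $k$ belongs to $\mathcal S_k$. Scaling back gives $w_k\in\mathcal S_k$, with bounded coefficients, such that
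$$|w(y)-w_k(y)|\le CL^{-d'/2-k-1}(1+|y|)^{k+1}\qquad(|y|\le cL).$$
By (3.10), $\int\check Gw_k=0$. The region $|y|>cL$ contributes $O(L^{-\infty})$. Hence $D_R(G)\le CL^{-d'/2-k-1}$, and Theorem 3.5(b) gives
$$\delta(g_\ell)=O_{\mathbb P}(L^{-d'/2-k-1}).\tag{3.11}$$

*Lower bound.* Let $\ell=\sum\xi_j\ell_j$ with $|\xi|=1$. Fix a basis of $\mathcal S_k$ that is homogeneous for our degree. By (3.10) and independence, some basis element $v$, of degree $j\le k$, has $|\int\check Gv|\ge c$.

Choose a global solution $U\in L^2(\mathcal U)$ whose Taylor polynomial of degree $k$ is $v$. In the elliptic case take $U=v$. In the diffusive case take
$$U(x,t)=\int a(\zeta)e^{\mathrm i\zeta\cdot x-\nu|\zeta|^2t}d\zeta,$$
where the moments of $a\in C_c^\infty$ up to order $k$ are chosen to match $v(\cdot,0)$.

Then $w=L^j\mathbf 1_{R\Sigma}\,U\circ\Theta^{-1}$ has norm at most $CL^{k+d'/2}$. The same Taylor estimate gives $\int\check Gw\to\int\check Gv$, uniformly in $\xi$. Thus $D_R(G)\ge cL^{-d'/2-k}$. By Theorem 3.5(a), w.h.p.
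$$\lambda_{\min}(\mathbf K)\ge cL^{-d'-2k}.\tag{3.12}$$

Now (2.3) gives $\|u_M\|\le CL^{d'/2+k}$, and (3.11) proves the first assertion. If $M_b=\dim\mathcal S_k$, every functional is a combination of the $\ell_j$ plus a functional vanishing on $\mathcal S_k$. This proves the second. ∎

### 3.6 The Penalized Problem

**Theorem 3.9.** *Fix $\lambda_1,\lambda_2>0$. Assume the hypotheses of Theorem 3.7, or those of Theorem 3.8 with $M_b=\dim\mathcal S_k$. For every block structure, the minimizer of (2.2) converges to the limit that those theorems give for the kernel method.*

*Proof.* Multiply (2.2) by $N$. Its first two terms are then the square of a Hilbert norm. The dual norm of $\ell$ is $\tilde\delta(g_\ell)$, where
$$\tilde\delta(g)^2=\min_\xi\Big\|g-p\sum\xi_je_{x_j}\Big\|_\mu^2+\frac{|\xi|^2}{N\lambda_1}.$$
Redefine $n$ as the largest integer with $n^n\le NM$, and use the kernel row of the table in Section 2.1. Then $NM=n^{n+o(n)}$ and $M,N_i\ge n^{cn}$. We claim that, w.h.p. and uniformly,
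$$\|F\|_\mu=(1+o(1))\|F\|_\rho\ \ (F\in\Pi_{2n}),\qquad\|q\|_{Q_0}^2\le\frac{C^n}M\sum_j|q(x_j)|^2\ \ (q\in\Pi_n).\tag{3.13}$$

Indeed, products of two Hermite polynomials of degree at most $2n$ have variance at most $C^n$, by (A3). Chebyshev's inequality in each block shows that their Gram matrix under $\mu$ is within $n^{-cn}$ of the identity. Likewise, the empirical moments of the $x_j$ up to degree $2n$ are within $n^{-cn}$ of their means. The second estimate now follows from (A2), because (A1) gives $\mathbb E|q(x_1)|^2\ge C^{-n}\|q\|_{Q_0}^2$.

By (3.13), estimates (3.1) and (3.2) hold for $\mu$ with $\kappa=1/2$. Moreover, (3.3) holds with
$$|\xi|\le M^{-1/2}C^nn^{(1-\epsilon)n/2}\|pf\|_\mu .$$
The penalty for these coefficients is at most $n^{-cn}\|pf\|_\mu^2$.

Conversely, the optimal $\xi$ satisfies $\sum|\xi_j|\le C\sqrt{NM}\|g\|_\mu$. By (3.2), truncation at degree $(1+\epsilon)n$ costs at most $n^{-cn}\|g\|_\mu$. Thus Proposition 3.4 holds for $\tilde\delta$.

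On a bounded set in a fixed finite-dimensional space of symbols, replace each exponential by its Taylor polynomial of degree $n$. The error is $O(e^{-n})$ under both $\mu$ and $\rho$. By (3.13), the distances $\Delta_m$ for these two measures agree up to a factor $1+o(1)$ and this error.

The bounds on $\Delta_m$ for $\rho$ proved in Theorem 3.5 are deterministic statements about $n$. That theorem therefore holds for $\tilde\delta$ on such sets of symbols, which is all that Theorems 3.7 and 3.8 use.

Finally, define the Hermitian form and $\mathbf K$ using $\tilde\delta$. The minimizer satisfies the first formula in (2.3) with $\mathbf K$ replaced by $\mathbf K+(N\lambda_2)^{-1}I$. Its squared Hilbert norm is at most $\mathbf b^*\mathbf K^{-1}\mathbf b$. The added matrix is $O(n^{-\infty})$, whereas $\lambda_{\min}(\mathbf K)\ge n^{-C}$ w.h.p. The data misfit therefore tends to zero, and both proofs conclude as before. ∎

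**Remark 3.10.** None of the limits depends on the domain or density of the interior points.

**Remark 3.11.** When $r=1$, the two norms in the table are proportional, so the uniform network and the kernel method have the same limit. Independent Gaussian frequencies fill an ellipsoid, whereas product frequencies fill a product of ellipsoids. The difference has vanishing mass, but it changes polynomial growth in Lemma 3.3 and hence changes $W$.

## 4 Examples

### 4.1 Linear Advection–Diffusion Equation

Take $u_t+c_0u_x=\nu u_{xx}$, with initial values at $M_b$ distinct points. Theorem 3.8 applies with $k=M_b-1$. At $t=0$, the limit is the Lagrange interpolation polynomial of the data, whatever $\sigma_x$ and $\sigma_t$ are.

The selection can be poor even for very smooth data. Take the benchmark of [5] with the speed changed to $c_0=0$. Impose $u(x,0)=\sin\pi x$ at $J$ points with distinct absolute values, and $u(-1,t)=u(1,t)$ at $J$ distinct times.

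Let $v_j$ be the heat polynomial with initial value $x^j$. It has the parity of $j$ in $x$, and $v_{2j+1}(1,t)$ has degree exactly $j$. On $\mathcal S_{2J-1}$, the periodic conditions therefore force the odd part to vanish. The initial values then determine the even part uniquely.

Both (2.1) and (2.2) thus converge to an **even** function of $x$. The intended solution $e^{-\nu\pi^2t}\sin\pi x$ is odd. On $(-1,1)\times(0,1)$, the limit has relative $L^2$ error at least one, for every $J$ and every choice of scales.

### 4.2 Helmholtz Equation

Take $\Delta u+k_0^2u=0$ in the plane, $\sigma_1=\sigma_2$, and the single condition $u(0)=1$. For (2.1), the kernel method and the uniform network converge to the Bessel function $J_0(k_0|x|)$.

For the product network, the weight $W$ on the circle is proportional to $a_1|\cos\varphi|+a_2|\sin\varphi|$. Its Fourier series and the Jacobi–Anger expansion give
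$$u_\infty(x)=J_0(k_0|x|)-2\sum_{j\ge1}\frac{a_1+(-1)^ja_2}{(a_1+a_2)(4j^2-1)}\,J_{2j}(k_0|x|)\cos2j\vartheta,$$
where $\vartheta$ is the polar angle of $x$. The coefficient of $J_4(k_0|x|)\cos4\vartheta$ is always $-2/15$. The equation, datum and Gaussian kernel are rotation invariant, but the limit is not.

### 4.3 Linear Transport and Wave Equations

For $u_t+c_0u_x=0$, the set $Z$ is a line and $W$ is constant. For all the methods considered, (3.5) is proportional to
$$\exp\Big(-\tfrac12\sigma_*^2\big((x-c_0t)-(x'-c_0t')\big)^2\Big),\qquad\frac1{\sigma_*^2}=\frac1{\sigma_x^2}+\frac{c_0^2}{\sigma_t^2}.$$
For $u_{tt}=c_0^2u_{xx}$ with $c_0\neq0$, it is the sum of the kernels for $\pm c_0$. Only one combination of the two scales survives. The parameters in [5] give $\sigma_*=3/\sqrt2$ for transport and $\sigma_*=8/\sqrt2$ for waves.

## 5 Conclusions

Dense minimum-norm collocation has explicit limits for these equations, although the continuum problem is infeasible. For wave-type equations, the limit depends on the feature distribution along the characteristic set. Under exact constraints, it also depends on the product structure. For diffusive and homogeneous elliptic equations with unisolvent data, it depends on neither.

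The results concern exact minimizers, complex exponential features, zero source terms and fixed boundary data. They do not predict the outcome of the finite optimization runs with cosine features in [5]. Convergence for the penalized problem may be very slow, since there $R^2$ is of order $\log M/\log\log M$. Source terms, and boundary data growing at a prescribed rate with $M$, remain open.

## Appendix A. Some Classical Inequalities

**(A1) Remez inequality [4].** For a cube $Q\subset\mathbb R^q$ and a nonzero real $f\in\Pi_m$, $m\ge1$,
$$|\{z\in Q:|f(z)|\le\tau^m\|f\|_Q\}|\le4q\tau|Q|.$$

**(A2) Bernstein inequalities.** Let $f$ be univariate of degree at most $m$, with $|f|\le1$ on $[-1,1]$. Then $|f'(s)|\le m/\sqrt{1-s^2}$ on $(-1,1)$. Also $|f(z)|\le|z+\sqrt{z^2-1}|^m$, for the branch of modulus at least one. In particular, $|f|\le4^m$ on $[-2,2]$ and $|f(\mathrm is)|\le e^{m|s|}$. By Cauchy's estimate, the coefficients of a multivariate $f\in\Pi_m$ are at most $C^m\|f\|_{Q_0}$.

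**(A3) Hermite polynomials.** For the standard Gaussian measure and $0<s<1$, Mehler's formula for the orthonormal Hermite polynomials gives
$$\sum_\beta s^{|\beta|}|h_\beta(\omega+\mathrm i\eta)|^2=(1-s^2)^{-d/2}\exp\Big(\frac{s|\omega|^2}{1+s}+\frac{s|\eta|^2}{1-s}\Big).$$
For $f\in\Pi_m$, the recurrence gives $\|\omega_if\|_\rho\le2\sqrt{m+1}\|f\|_\rho$. Hypercontractivity gives $\|f\|_{L^4(\rho)}\le3^{m/2}\|f\|_\rho$.

**(A4) Malgrange and Hörmander inequalities [10, 11].** For entire $f$ and $s>0$,
$$|f(z)|\le Cs^{-\deg p}\sup_{|\zeta-z|\le s}|p(\zeta)f(\zeta)|.$$
For $R\ge1$ and $\phi\in C_c^\infty(R\Sigma)$, we have $\|\phi\|_2\le CR^{\deg p}\|p\hat\phi\|_2$.

**(A5) Positive polynomials [11, Vol. II, Appendix A].** A real polynomial that is positive on $\mathbb R^d$ is at least $c(1+|\omega|)^{-C}$.

**(A6) Agmon–Hörmander formula [1; 11, Theorem 7.1.28].** Let $a$ be continuous and compactly supported on a smooth hypersurface with unit normal $\mathbf n$. For $\phi\in C_c(\mathbb R^d)$,
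$$\lim_{R\to\infty}\frac1R\int\phi(y/R)\Big|\int a\,e_y\,dS\Big|^2dy=(2\pi)^{d-1}\int|a|^2\int_{\mathbb R}\phi(s\mathbf n)\,ds\,dS .$$

## References

1. S. Agmon and L. Hörmander, *Asymptotic properties of solutions of differential equations with simple characteristics*, J. Analyse Math. 30 (1976).
2. D. Batenkov, L. Demanet and H. N. Mhaskar, *Stable soft extrapolation of entire functions*, Inverse Problems 35 (2019).
3. P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart, *Error analysis of kernel/GP methods for nonlinear and parametric PDEs*, J. Comput. Phys. 520 (2025).
4. Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv. 7 (1973).
5. C. Chen, C. Liao and M. Zhong, *Physics-informed random feature neural networks for solving PDEs*, arXiv:2609.16406.
6. J. Chen, Y. Luo and X. Peng, *A convergence analysis of the random feature method for linear PDEs*, arXiv:2611.20951.
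7. Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart, *Solving and learning nonlinear PDEs with Gaussian processes*, J. Comput. Phys. 447 (2021).
8. T. A. Driscoll and B. Fornberg, *Interpolation in the limit of increasingly flat radial basis functions*, Comput. Math. Appl. 43 (2002).
9. M. Härkönen, M. Lange-Hegermann and B. Raiță, *Gaussian process priors for systems of linear partial differential equations with constant coefficients*, ICML 2023.
10. L. Hörmander, *On the theory of general partial differential operators*, Acta Math. 94 (1955).
11. L. Hörmander, *The Analysis of Linear Partial Differential Operators I, II*, Springer, 1983.
12. T. Karvonen and C. J. Oates, *Why not to use the Gaussian kernel*, arXiv:2608.26974.
13. C. Liao, *Solving partial differential equations with random feature models*, arXiv:2501.00288.
14. N. Littlestone and M. Warmuth, *Relating data compression and learnability*, manuscript, 1986.
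15. P. Ming and H. Yu, *Spectral convergence of random feature method in multiple dimensions*, arXiv:2609.03401.
16. R. B. Platte and T. A. Driscoll, *Polynomials and potential theory for Gaussian radial basis function interpolation*, SIAM J. Numer. Anal. 43 (2005).
17. A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NIPS 2007.
18. R. Schaback, *Multivariate interpolation by polynomials and radial basis functions*, Constr. Approx. 21 (2005).
19. L. N. Trefethen, *Multivariate polynomial approximation in the hypercube*, Proc. Amer. Math. Soc. 145 (2017).
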